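# The Asymptotic PIR Capacity of High-Rate Linear Codes With Near-Optimal Locality or Small Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval (PIR) from noncolluding nodes that store data encoded by a linear code which need not be maximum distance separable (MDS). To every $[n,k]$ code of minimum distance at least two we attach a number $\Phi$, defined by linear algebra on the dual code. We prove that the asymptotic (many-file) PIR capacity is $(1+o(1))k/\Phi$ when the field characteristic is fixed, the code rate tends to one, and the locality is close to the smallest that this rate allows. This covers high-rate locally repairable and low-density parity-check codes with check weight $O(n/(n-k))$, and all codes whose redundancy is at most a small power of $n$. The converse holds for nonlinear protocols and rests on the polynomial Freiman–Ruzsa theorem. For codes over prime fields with at most three parity checks, we express $\Phi$ through plane algebraic curves. It follows that two codes over the same field with the same information sets can have different PIR capacities.

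## I. Introduction

Private information retrieval (PIR), introduced by Chor *et al.* [1], lets a user download one of $f$ files from a set of nodes so that no node learns which file is wanted. The PIR capacity is the supremum of the ratio of file size to download. Sun and Jafar determined it for replicated data [2]. Banawan and Ulukus determined it for distributed storage systems (DSSs) that use an $[n,k]$ MDS code [3]. This *MDS-PIR capacity* tends to $1-k/n$ as $f$ grows. Earlier protocols for coded DSSs appear in [4], [5].

Many storage codes are not MDS, because they are designed for local repair or small fields. Kumar *et al.* identified a class of linear codes that achieve the MDS-PIR capacity [6], [7]. Lin, Kumar, Rosnes, and Graell i Amat proved the matching converse for this class and asked for the PIR capacity of an arbitrary linear code [8]. For other codes they gave three protocols, A, B, and C, that download different amounts from different nodes, but no converse. Later converse results, such as [9], concern colluding nodes.

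The repair problem suggests why the question is hard. Repair schemes that are linear over a subfield can beat scalar schemes [10], [11], and nonlinear schemes can beat linear ones over large prime fields [12]. Sun recently showed that the repair bandwidth of a $[4,2]$ code is not determined by its rank function, and used sumset inequalities to bound it [13].

In this paper, we answer the question of [8] up to a factor $1+o(1)$ for many files, fixed characteristic, and high-rate codes with near-optimal locality or small redundancy. We first prove that in this regime every protocol, linear or not, is essentially matched by one built from an additive subcode of the interleaved dual code. The main tool is the entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners, and Tao [14], [15], which was applied to Reed–Muller codes in [16]. We then describe the matching protocol, Protocol D. For every code of minimum distance at least two, it has the best asymptotic rate among protocols that are linear over the prime field.

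Finally, we find an optimal form of Protocol D for all codes over prime fields with $n-k\le3$. For two parity checks its rate has a closed form. For three, it depends on the multiplicities of plane curves at the columns of the parity-check matrix. Consequently, no converse that uses only the information sets of the code, such as the one in [8], can be tight for all codes.

## II. Preliminaries and System Model

### A. Notation and Definitions

Let $\mathbb N_a=\{1,\dots,a\}$. Let $\mathbb F=\mathrm{GF}(q)$ have characteristic $p$, and let $\mathrm{Tr}$ be the trace from $\mathbb F$ to $\mathrm{GF}(p)$. Entropies are in $q$-ary units. For a finite additive group $V$ we write $\dim V=\log_q|V|$, and $U_V$ denotes a uniform element of $V$, independent of everything else.

Throughout, $\mathcal C$ is an $[n,k]$ linear code over $\mathbb F$ with $k\ge1$ and minimum distance at least two. Put
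$$r=n-k,\qquad \delta=r/n .$$
The columns $h_1,\dots,h_n\in\mathbb F^r$ of a parity-check matrix are nonzero. For $S\subseteq\mathbb N_n$, let $\Lambda_S$ be the span of $\{h_l:l\in S\}$. The subcode supported in $S$ has dimension
$$k_S=|S|-\dim\Lambda_S .$$
This function is nondecreasing and supermodular, and removing an element of $S$ lowers it by at most one.

The *check weight* $w$ is the least integer such that every coordinate lies in the support of a dual codeword of weight at most $w$. Thus $w-1$ is the all-symbol locality. A basis chosen from these dual codewords still covers all coordinates, so $n\le wr$. Since also $w\le n$,
$$1\le w\delta\le r. \tag{1}$$

### B. System and Privacy Model

The DSS stores $f$ independent files $X^{(1)},\dots,X^{(f)}$, each uniform on $\mathbb F^{\beta\times k}$. Encoding the rows of file $m$ gives a $\beta\times n$ array. Node $l$ stores its $l$-th column $c_l^{(m)}$ for every $m$.

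**Definition 1.** In a *PIR protocol*, the user sends discrete random queries $Q_1,\dots,Q_n$ that are independent of the files. Node $l$ returns a function $A_l$ of $Q_l$ and its stored data. Two conditions must hold.

1. *Privacy:* the distribution of each $Q_l$ does not depend on the requested index.
2. *Recovery:* the queries and responses determine the requested file.

The protocol is *additive* if, for each fixed query, the response is a $\mathrm{GF}(p)$-linear function of the stored data.

### C. PIR Rate and Capacity

**Definition 2.** The *PIR rate* is $\beta k/\mathsf D$, where $\mathsf D$ is the expected download in $q$-ary units. Its supremum over all $\beta$ and all protocols is the *PIR capacity* $\mathsf C_f(\mathcal C)$. The *asymptotic PIR capacity* is $\mathsf C_\infty(\mathcal C)=\lim_{f\to\infty}\mathsf C_f(\mathcal C)$.

The limit exists because $\mathsf C_f$ is nonincreasing in $f$. About the download, our converses use only that $\mathsf D\ge\sum_l\mathsf H(A_l\mid Q_l)$.

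### D. Check Codes

**Definition 3.** A *check code* is an additive group $\mathcal U$ of $u\times n$ matrices, for some $u$, all of whose rows lie in $\mathcal C^\perp$. Its *profile* is
$$z_{\mathcal U}(S)=\dim \mathcal U|_S,$$
where $\mathcal U|_S$ is the projection onto the columns in $S$. Let $\mathcal Z$ be the closure of the set of all $z_{\mathcal U}/\beta$ with $\beta$ a positive integer. Write $z(l)=z(\{l\})$ and $\|z\|=\sum_l z(l)$. Define
$$\Phi=\Phi(\mathcal C)=\min\bigl\{\|z\|:\ z\in\mathcal Z,\ z(S)\ge k_S\text{ for all }S\subseteq\mathbb N_n\bigr\}. \tag{2}$$

Stacking two check codes adds their profiles, so $\mathcal Z$ is a closed convex cone. Each $z\in\mathcal Z$ is nondecreasing and submodular, vanishes at $\emptyset$, and depends on $S$ only through $\Lambda_S$. The dual code itself has the profile $z_0(S)=\dim\Lambda_S$. Since $kz_0$ is feasible in (2), the minimum exists by compactness.

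### E. The Polynomial Freiman–Ruzsa Theorem

The Ruzsa distance between group-valued random variables is $d[X;Y]=\mathsf H(X'-Y')-\frac12\mathsf H(X)-\frac12\mathsf H(Y)$, where $X',Y'$ are independent copies. It satisfies the triangle inequality.

**Theorem 1** ([15, Thm. 1.3]). *For every prime $p$ there is a positive integer $B_0$ with the following property. For any random variables $X,Y$ in a finite vector space over $\mathrm{GF}(p)$, there is a subgroup $V$ such that $d[X;U_V]$ and $d[Y;U_V]$ are at most $B_0\,d[X;Y]$.*

## III. PIR Capacity for High-Rate Codes

The following theorem is our main result.

**Theorem 2.** *For every prime $p$ there is a constant $c=c(p)\in(0,1)$ with the following property. Consider a DSS that stores $f$ files using an $[n,k]$ code $\mathcal C$ of minimum distance at least two and check weight $w$, over any finite field of characteristic $p$. If*
$$\epsilon:=200\,(w\delta)^2\,\delta^{c}<1,$$
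*then*
$$\frac{k}{\Phi(\mathcal C)}\ \le\ \mathsf C_f(\mathcal C)\ \le\ \frac{1+w/f}{1-\epsilon}\cdot\frac{k}{\Phi(\mathcal C)} .$$

*Proof:* See Appendix A.

The error $\epsilon$ depends only on the characteristic, the code rate, and the locality. The blocklength, the field size, and the file size are unrestricted.

**Corollary 1.** *For a sequence of codes of fixed characteristic and minimum distance at least two,*
$$\mathsf C_\infty(\mathcal C)=(1+o(1))\,k/\Phi(\mathcal C)$$
*in each of the following cases:*

1. *$\delta\to0$ and $w\le\delta^{-1-c/3}$;*
2. *$n\to\infty$ and $n-k\le n^{c/4}$.*

*The same estimate holds for $\mathsf C_f$ if, in addition, $f/w\to\infty$.*

*Proof:* In the first case $\epsilon\le200\delta^{c/3}$. In the second, (1) gives $\epsilon\le200r^{2+c}n^{-c}\le200n^{-c/4}$. ∎

By (1), the check weight is always at least $1/\delta$. Case 1 includes all high-rate families with $w=O(1/\delta)$. Examples are locally repairable codes with equal local groups and a bounded number of parities per group on average. Further examples are codes whose full-rank parity-check matrix has bounded column weights and comparable row weights. Case 2 requires no structure.

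Our exponent $c$ is very small, so the theorem is an asymptotic statement. Also, the size $u$ of the check codes in (2) is unbounded, and we do not claim an algorithm that evaluates $\Phi$ for every code.

## IV. An Optimal Additive Protocol and Its Rate

In this section, we turn check codes into protocols and then evaluate (2) for codes with few parity checks. We begin with an example.

**Example 1.** The binary $[9,5]$ code of [8, Ex. 3] has parity checks with supports $\{4,5,6\}$, $\{3,5,7\}$, $\{3,4,5,8\}$, and $\{1,2,6,9\}$. Protocol C achieves the rate $5/14$ for it.

Let $z_1$ be the profile of the span of the last check. The set $\mathbb N_5$ is an information set, and $h_1,h_3,h_4,h_5$ are independent. Hence $k_S\le|S\cap\mathbb N_5|\le z_0(S)+z_1(S)$ for all $S$. It follows that $\Phi\le9+4=13$, and the protocol below approaches a rate of at least $5/13$.

### A. Protocol D: A Protocol From Check Codes

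Fix a check code $\mathcal U$ of $u\times n$ matrices, and fix $T_1,\dots,T_n\in\mathbb F^{u\times\beta}$. File $m$ is retrieved as follows.

1. The user draws independent uniform matrices $M_1,\dots,M_f\in\mathbb F^{u\times\beta}$. Node $l$ receives this list with $M_m$ replaced by $M_m+T_l$.
2. Node $l$ applies the received matrices to its columns and adds the results, obtaining $v_l=\sum_jM_jc_l^{(j)}+T_lc_l^{(m)}$. It returns $\mathrm{Tr}(y^{\mathsf T}v_l)$ for each $y$ in a $\mathrm{GF}(p)$-basis of $\mathcal U|_{\{l\}}$.
3. For every member of $\mathcal U$, with columns $y_1,\dots,y_n$, the user computes
$$\sum_l\mathrm{Tr}(y_l^{\mathsf T}v_l)=\sum_l\mathrm{Tr}\bigl(y_l^{\mathsf T}T_lc_l^{(m)}\bigr). \tag{3}$$

The terms containing $M_j$ cancel in (3) because the rows of the member of $\mathcal U$ are dual codewords. Every query is uniform, so the protocol is private. Its download is $\|z_{\mathcal U}\|$. The masking follows [4]–[6], and the trace responses follow [10], [11].

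**Theorem 3.** *Let $\mathcal C$ be any $[n,k]$ code of minimum distance at least two. For every $f$, Protocol D achieves rates arbitrarily close to $k/\Phi$. Every additive protocol has rate at most $(1+w/f)\,k/\Phi$.*

*Proof:* See Appendix B.

### B. Codes With at Most Three Parity Checks

For the rest of this section let $q=p$ and $r\le3$. Appending zeros if necessary, regard the $h_l$ as vectors in $\overline{\mathbb F}^3$, where $\overline{\mathbb F}$ is the algebraic closure. For a subspace $\Theta\le\overline{\mathbb F}^3$ and a nonzero form $P$ in three variables over $\overline{\mathbb F}$, define functions on subspaces by
$$z_\Theta(\Lambda)=\dim(\Lambda+\Theta)/\Theta,\qquad z_P(\Lambda)=\deg P-\operatorname{ord}_\Lambda P .$$
Here $\operatorname{ord}_\Lambda P$ is the order of vanishing of $P$ along $\Lambda$. At a projective point it is the multiplicity of the curve $P=0$. We call these functions *elementary profiles* and evaluate them on sets through $\Lambda_S$. The choice $\Theta=0$ gives $z_0$, and a two-dimensional $\Theta$ gives the profile of a linear form.

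**Theorem 4.** *Let $q$ be prime and $n-k\le3$. The closed convex cone $\mathcal E$ generated by the elementary profiles is contained in $\mathcal Z$, and the minimum in (2) is attained in $\mathcal E$.*

*Proof:* See Appendix C.

With Corollary 1, this gives the asymptotic PIR capacity, up to a factor $1+o(1)$, of all long codes over a fixed prime field with at most three parity checks.

**Corollary 2.** *Let $q$ be prime and $n-k=2$. Let $n_1\ge n_2\ge\cdots$ be the sizes of the classes of proportional columns $h_l$. Then*
$$\Phi=\frac{n(n-2)}2+\Bigl(\frac n2-n_2\Bigr)\max\{2n_1-n,0\}.$$

*Proof:* See Appendix D.

### C. Information Sets Do Not Determine the Capacity

Let $s\ge3$, and let $\pi_0,\pi_1,\dots,\pi_s$ be points of the projective plane over $\mathrm{GF}(p)$, no three collinear. Let $\mathcal C_t$ be the code whose parity-check matrix has $st$ columns equal to $\pi_0$ and $t$ columns equal to each other $\pi_i$. Its length is $n=2st$. Define
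$$\sigma=\sup_P\frac{\sum_{i=1}^s\operatorname{ord}_{\pi_i}P}{\deg P},$$
where $P$ ranges over nonconstant forms over $\overline{\mathbb F}$. The number $1/\sigma$ is the *Seshadri constant* of $\pi_1,\dots,\pi_s$. Let $\sigma_0\le\sigma$ be the same supremum restricted to forms with $P(\pi_0)\ne0$.

**Theorem 5.** *The codes $\mathcal C_t$ satisfy*
$$\frac{n^2}{8}\Bigl(4-\frac\sigma s\Bigr)-n\ \le\ \Phi(\mathcal C_t)\ \le\ \frac{n^2}{8}\Bigl(4-\frac{\sigma_0}s\Bigr)-n .$$
*In particular, if $\sigma_0=\sigma$, then*
$$\lim_{t\to\infty}n\,\mathsf C_\infty(\mathcal C_t)=\frac{8s}{4s-\sigma}.$$

*Proof:* See Appendix D.

**Example 2.** Over $\mathrm{GF}(11)$, take the six points $(1,i,i^2)$, $0\le i\le5$, which lie on a conic, and the point $(0,1,0)$, which does not. No three are collinear, since $i+i'\ne0$ for distinct $i,i'$ in this range.

First let $\pi_0=(0,1,0)$. The conic has ratio $3$ in the definition of $\sigma$. By Bézout's theorem, every other irreducible curve has ratio at most $2$. Thus $\sigma_0=\sigma=3$ and $n\mathsf C_\infty\to16/7$.

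Next let $\pi_0=(1,0,0)$. Each five of the remaining six points lie on an irreducible conic, of ratio $5/2$. Intersecting any other irreducible curve with all six conics bounds its ratio by $12/5$. Two of the conics already meet in four points, so at most one contains $\pi_0$. Thus $\sigma_0=\sigma=5/2$ and $n\mathsf C_\infty\to96/43$.

For each $t$, the two codes have the same information sets, and hence the same generalized Hamming weights. For large $t$, their asymptotic PIR capacities differ.

Nagata's conjecture, recently proved in [17] (see also [18]), states that a plane curve of degree $e$ has total multiplicity less than $e\sqrt s$ at $s\ge10$ very general complex points. We use it only for the next statement.

**Corollary 3.** *Let $s\ge10$ and $\eta>0$. There is a nonempty Zariski-open set of configurations $(\pi_0,\dots,\pi_s)$ with the following property. If a rational configuration in this set is reduced modulo a sufficiently large prime $p$, then for all $t$ large enough in terms of $p$,*
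$$\Bigl|\,n\,\mathsf C_\infty(\mathcal C_t)-\frac{8\sqrt s}{4\sqrt s-1}\Bigr|<\eta .$$

*Proof:* See Appendix D.

## V. Numerical Results

Table I compares the asymptotic PIR capacity with Protocol A of [8] and with the MDS-PIR capacity. The complement of an information set contains at most one column from each class of proportional columns. Hence the asymptotic rate of Protocol A is at most the reciprocal of the largest class size. The last row is meant in the sense of Corollary 3.

**Table I.** Limits of $n$ times the asymptotic rate as $t\to\infty$

| Code | Protocol A (at most) | PIR capacity | MDS-PIR capacity |
|---|---|---|---|
| binary, $r=2$, class sizes $6t,t,t$ | $4/3$ | $16/11\approx1.4545$ | $2$ |
| $\mathcal C_t$, $s=6$, on a conic | $2$ | $16/7\approx2.2857$ | $3$ |
| $\mathcal C_t$, $s=6$, not on a conic | $2$ | $96/43\approx2.2326$ | $3$ |
| $\mathcal C_t$, $s=10$, general | $2$ | $\approx2.1717$ | $3$ |

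## VI. Conclusion

We determined the asymptotic PIR capacity up to a factor $1+o(1)$ for high-rate linear codes of fixed characteristic with near-optimal locality or small redundancy. In this regime nonlinear protocols offer no first-order gain. Already for three parity checks, the capacity depends on the algebraic geometry of the parity-check matrix. Our results do not give the exact capacity of an individual code, and they do not bound nonlinear protocols at moderate code rates.

## Appendix A: Proof of Theorem 2

Achievability is part of Theorem 3. For the converse, we first show that, given the responses, a syndrome of the undesired files is a sum of many independent terms. We then show that this sum is almost invariant under a subgroup. The annihilator of that subgroup gives a check code which is almost feasible in (2).

### A. Three Facts About Profiles

Given $u$, let $G_l=\{vh_l^{\mathsf T}:v\in\mathbb F^u\}\le\mathbb F^{u\times r}$ and $G_S=\sum_{l\in S}G_l$.

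**Lemma 1.** *The profiles of check codes are exactly the functions $S\mapsto\dim(G_S+K)/K$, where $K$ is an additive subgroup of some $\mathbb F^{u\times r}$.*

*Proof:* A $u\times n$ matrix with rows in $\mathcal C^\perp$ is uniquely of the form $(\Xi h_1,\dots,\Xi h_n)$ with $\Xi\in\mathbb F^{u\times r}$. A check code therefore corresponds to a subgroup of matrices $\Xi$. Write it as the annihilator $K^\perp$ for the pairing $\mathrm{Tr}\sum_{i,j}\Xi_{ij}\Xi'_{ij}$. The columns in $S$ vanish if and only if $\Xi\in G_S^\perp$. Hence the profile is $\dim K^\perp-\dim(G_S+K)^\perp=\dim(G_S+K)/K$. ∎

**Lemma 2.** *If $z\in\mathcal Z$ and $z(S)\ge\beta k_S-\xi$ for all $S$, then $\beta\Phi\le\|z\|+w\xi$. Moreover, $\Phi\le wk$, and $n\le8\delta\Phi$ if $\delta\le1/4$.*

*Proof:* The function $\psi(S)=z(S)-\beta k_S$ is submodular and $\psi(\emptyset)=0$. Edmonds' min–max theorem [19] gives $x\in\mathbb R_{\ge0}^n$ with $\psi(S)+\sum_{l\in S}x_l\ge0$ for all $S$ and $\sum_lx_l=-\min\psi\le\xi$. Let $z^{(l)}$ be the profile of the $\mathbb F$-span of a dual codeword of weight at most $w$ that covers $l$. Then $(z+\sum_lx_lz^{(l)})/\beta$ is feasible in (2), which proves the first claim. Taking $z=0$ gives $\Phi\le wk$.

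Now let $z$ be optimal in (2), and let $S=\{l:z(l)\le2\Phi/n\}$. Then $|S|\ge n/2$, and at most $r$ columns span $\Lambda_S$. Therefore $n/4\le k_S\le z(S)\le2\delta\Phi$. ∎

**Lemma 3.** *Let $z$ be the profile of a check code, let $\Delta>0$, and let $L=\{l:z(l)\le\Delta\}$. There is $z'\in\mathcal Z$ with $z'(l)\le\min\{z(l),\Delta\}$ for all $l$, and $z'(S)=z(S)$ for all $S\subseteq L$.*

*Proof:* Stack $j$ copies of the check code to obtain $\mathcal U$ with profile $jz$. Multiply it on the left by a uniform matrix $\Pi$ over $\mathbb F$ with $u'=\lceil j\Delta\rceil+2n+2$ rows. The result is a check code.

Fix $S\subseteq L$. A matrix of rank $i$ in $\mathcal U|_S$ is determined by its row space and its columns at the $i$ pivot positions of that space. So there are at most $q^{in+ij\Delta}$ such matrices. Each is annihilated by $\Pi$ with probability $q^{-iu'}$. Since $2^n\sum_{i\ge1}q^{-i(n+2)}<1$, some $\Pi$ is injective on $\mathcal U|_S$ for all $S\subseteq L$. Let $z'$ be a limit point of $z_{\Pi\mathcal U}/j$ as $j\to\infty$. ∎

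### B. Reduction to Two Arrays

**Lemma 4.** *For any protocol there are $N\ge0$ and functions $\phi_1,\dots,\phi_n$ with the following property. Let $a$ and $b$ be independent uniform arrays of sizes $\beta\times n$ and $N\times n$ with rows in $\mathcal C$. Put*
$$A_l=\phi_l(a_l,b_l),\qquad d_l=\mathsf H(A_l\mid a_l),\qquad \ell=\sum_l\mathsf I(A_l;a_l),$$
*where $a_l,b_l$ are the $l$-th columns. Then $A_1,\dots,A_n$ determine $a$, and*
$$\sum_ld_l+w\ell\le(1+w/f)\,\mathsf D. \tag{4}$$
*If the protocol is additive, then each $\phi_l$ is additive up to a constant.*

*Proof:* Let $D_j=\sum_l\mathsf H(A_l\mid Q_l,X^{(1)},\dots,X^{(j)})$. By privacy, $D_j$ does not depend on the requested index. Since the files are independent of the queries, it is unchanged if we condition on all queries. As $\mathsf D\ge D_0\ge\dots\ge D_f=0$, some $j$ has $D_{j-1}-D_j\le\mathsf D/f$.

Request file $j$. Let $a$ be its code array, and let $b$ stack the arrays of the later files. Fixing the queries and the earlier files defines functions $\phi_l$ whose values determine $a$. Averaged over this fixing, the left side of (4) equals $D_j+w(D_{j-1}-D_j)$. Some fixing attains at most this average. ∎

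### C. Sums of Independent Sources

A *source* $X$ is a random element of a finite $\mathrm{GF}(p)$-vector space together with side information $R$. Write $\bar{\mathsf H}(X)=\mathsf H(X\mid R)$. Sources in a sum are independent, and the sum keeps all of their side information. Let $X^{*m}$ be the sum of $m$ independent copies of $X$. For a subgroup $V$, define
$$g_X(V)=\bar{\mathsf H}(X+U_V)-\bar{\mathsf H}(X)=\dim V+\bar{\mathsf H}(X\bmod V)-\bar{\mathsf H}(X).$$
This measures how far $X$ is from being invariant under $V$. It equals $\mathsf I(U_V;X+U_V,R)$, so additional side information can only increase it.

The Kaimanovich–Vershik inequality (see [14]), averaged over the side information, states that
$$\bar{\mathsf H}(X+Y+Z)-\bar{\mathsf H}(X+Y)\le\bar{\mathsf H}(X+Z)-\bar{\mathsf H}(X). \tag{5}$$
Since $U_V+U_{V'}$ is uniform on $V+V'$, the definition and (5) give
$$0\le g_X(V+V')-g_X(V)\le\min\{g_X(V'),\ \dim(V+V')/V\}. \tag{6}$$
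Also, $\bar{\mathsf H}(\Sigma+U_V)\le\bar{\mathsf H}(\Sigma+X^{*m}+U_V)$ for sources $\Sigma$ and $X$. Repeated use of (5) then yields
$$g_\Sigma(V)\le m\bigl[\bar{\mathsf H}(\Sigma+X)-\bar{\mathsf H}(\Sigma)\bigr]+g_{X^{*m}}(V). \tag{7}$$

Put
$$B=2B_0+2,\qquad\gamma=10B+3,\qquad c=\frac1{2\gamma+2}.$$
In this subsection, $\lambda=2^{-j}$ for an integer $j\ge2$. The first lemma is a conditional form of Theorem 1 (cf. [16]).

**Lemma 5.** *For every source $X$ in a group $G$ there is $V\le G$ with*
$$g_X(V)+\bar{\mathsf H}(X\bmod V)\le B\bigl[\bar{\mathsf H}(X^{*2})-\bar{\mathsf H}(X)\bigr].$$

*Proof:* Let $X_\rho$ be $X$ conditioned on $R=\rho$, and let $\theta$ be the bracket. Then $\theta=\mathbb E_{\rho,\rho'}\,d[X_\rho;-X_{\rho'}]$. Choose $\rho'$ so that $Y=-X_{\rho'}$ has $\mathbb E_\rho\, d[X_\rho;Y]\le\theta$. Apply Theorem 1 to $Y$ and some $X_\rho$ at distance at most $\theta$ from it. This gives $V$ with $d[Y;U_V]\le B_0\theta$. By the triangle inequality, $2\,\mathbb E_\rho\, d[X_\rho;U_V]\le B\theta$. The left side equals $g_X(V)+\bar{\mathsf H}(X\bmod V)$. ∎

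The next lemma is an entropic statement of Bogolyubov type. Related containments of subgroups in iterated sumsets appear in [15].

**Lemma 6.** *For every source $X$ and subgroup $V$ there is $V'\le V$ with*
$$\dim V/V'\le3g_X(V),\qquad g_{X^{*m}}(V')\le\lambda\, g_X(V),\qquad\text{where } m=\lambda^{-2B}.$$

*Proof:* Let $e=g_X(V)$. Add $X\bmod V$ to the side information and subtract a representative of this coset. This gives a source $Y$ in $V$ with $\bar{\mathsf H}(Y)=\dim V-e$. The numbers $\bar{\mathsf H}(Y^{*2^i})$ are nondecreasing and at most $\dim V$. So for some $i<2B$, the increase from $i$ to $i+1$ is at most $e/(2B)$.

Apply Lemma 5 in $V$ to $Y'=Y^{*2^i}$. We obtain $V_1\le V$ with $g_{Y'}(V_1)+\bar{\mathsf H}(Y'\bmod V_1)\le e/2$. Then
$$\dim V_1\ge\bar{\mathsf H}(Y')-\bar{\mathsf H}(Y'\bmod V_1)\ge\dim V-3e/2.$$
Adding back the representatives, forgetting side information, and adding further summands do not increase $g$. Hence $g_{X^{*2^{2B}}}(V_1)\le e/2$.

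Perform this step $j$ times, each time with the new source and subgroup. The total loss of dimension is at most $\frac32e(1+\frac12+\cdots)=3e$. ∎

**Lemma 7.** *Let $\Sigma$ and $X$ be sources, where $X$ takes values in a subgroup $G$ with $\dim G\le M$ and $M>0$. Suppose that $g_\Sigma(V)\ge\lambda\dim V$ for all $V\le G$. If $\bar{\mathsf H}(X)\ge\lambda M$, then*
$$\eta:=\bar{\mathsf H}(\Sigma+X)-\bar{\mathsf H}(\Sigma)\ge\lambda^\gamma M.$$

*Proof:* The numbers $y_i=\bar{\mathsf H}(X^{*2^i})$ lie in $[\lambda M,M]$, and $(1+\frac1{8B})^{8B}>2$. So some $i<8Bj$ has $y_{i+1}\le(1+\frac1{8B})y_i$.

Lemma 5 applied to $X^{*2^i}$ gives $V\le G$ with $g_{X^{*2^i}}(V)\le y_i/8$ and $\dim V\ge7y_i/8$. Lemma 6 then gives $V'\le V$ with $\dim V'\ge y_i/2$ and $g_{X^{*m}}(V')\le\lambda y_i/8$, where $m=2^i\lambda^{-2B}\le\lambda^{-10B}$. By the hypothesis and (7),
$$\lambda y_i/2\le g_\Sigma(V')\le m\eta+\lambda y_i/8.$$
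Thus $\eta\ge\frac38\lambda^{10B+2}M\ge\lambda^\gamma M$. ∎

**Proposition 1.** *Let $X_l$, $l\in\mathcal I\subseteq\mathbb N_n$, be independent sources in $G_l$, and let $\Sigma=\sum_{l\in\mathcal I}X_l$. Put $d_l=\dim G_l-\bar{\mathsf H}(X_l)$. For $\Delta>0$, let $\mathcal J_0=\{l\in\mathcal I:d_l\le\Delta\}$. Then there are $\mathcal J\subseteq\mathcal J_0$ and a subgroup $K$ such that*
$$|\mathcal J_0\setminus\mathcal J|\le2r\lambda^{-\gamma},\qquad g_\Sigma(K)\le5\lambda r\Delta,$$
$$\dim(G_l+K)/K\le d_l+5\lambda\Delta\quad\text{for all }l\in\mathcal J.$$

*Proof:* *Step 1: most summands are absorbed by the sum.* Let $\eta_l=\bar{\mathsf H}(\Sigma+X_l')-\bar{\mathsf H}(\Sigma)$, where $X'_l$ is a fresh copy of $X_l$. Let $\mathcal B\subseteq\mathcal J_0$ index a basis of $\Lambda_{\mathcal J_0}$. Start from $\sum_{l\in\mathcal B}X_l$ and add the other sources of $\mathcal J_0$ one at a time. By (5), adding $X_l$ raises the entropy by at least $\eta_l$. All partial sums lie in $\bigoplus_{l\in\mathcal B}G_l$, so
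$$\sum_{l\in\mathcal J_0\setminus\mathcal B}\eta_l\le\sum_{l\in\mathcal B}d_l\le r\Delta.$$
Hence $\mathcal J=\{l\in\mathcal J_0:\eta_l\le\lambda^\gamma\Delta\}$ omits at most $r+r\lambda^{-\gamma}$ elements of $\mathcal J_0$.

Note that $g_{X_l}(G_l)=d_l$. For $l\in\mathcal J$, Lemma 6 and (7) give $V_l\le G_l$ with
$$\dim G_l/V_l\le3\Delta,\qquad g_\Sigma(V_l)\le\lambda^{-2B}\eta_l+\lambda\Delta\le2\lambda\Delta. \tag{8}$$

*Step 2: the common subgroup.* Choose $K\le G_{\mathcal J}$ to minimize
$$g_\Sigma(K)+\lambda\dim G_{\mathcal J}/K.$$
Consider the sum of the $V_l$ over a subset of $\mathcal J$ that indexes a basis of $\Lambda_{\mathcal J}$. By (6) and (8), its objective value is at most $5\lambda r\Delta$. Therefore $g_\Sigma(K)\le5\lambda r\Delta$.

For every $V\le G_{\mathcal J}$, minimality and (6) give
$$\lambda\dim(V+K)/K\le g_\Sigma(V+K)-g_\Sigma(K)\le g_\Sigma(V). \tag{9}$$
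Taking $V=V_l$ and using (8) shows that $\dim(G_l+K)/K\le5\Delta$ for $l\in\mathcal J$.

*Step 3: sharpening the dimension bound.* Fix $l\in\mathcal J$ and pass to the quotient by $K$. The middle term of (9) equals $g_{\Sigma\bmod K}((V+K)/K)$. So Lemma 7 applies to $\Sigma\bmod K$ and $X_l'\bmod K$, with $G=(G_l+K)/K$ and $M=5\Delta$.

The entropy increase in the quotient is $\bar{\mathsf H}(\Sigma+U_K+X'_l)-\bar{\mathsf H}(\Sigma+U_K)$. By (5), it is at most $\eta_l<\lambda^\gamma M$. Hence $\bar{\mathsf H}(X_l\bmod K)<5\lambda\Delta$. Finally, $\bar{\mathsf H}(X_l)\le\bar{\mathsf H}(X_l\bmod K)+\dim(G_l\cap K)$, and so
$$\dim(G_l+K)/K=\dim G_l-\dim(G_l\cap K)\le d_l+5\lambda\Delta.\qquad∎$$

### D. Completion of the Proof

Apply Lemma 4, take $u=N$, and fix an information set $\mathcal I$. The pairs $(a_l,b_l)$, $l\in\mathcal I$, are independent and uniform. Let $X_l=b_lh_l^{\mathsf T}$, with side information $(a_l,A_l)$. These are independent sources, and
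$$\dim G_l-\bar{\mathsf H}(X_l)=\mathsf I(b_l;A_l\mid a_l)=d_l.$$
We claim that $\Sigma=\sum_{l\in\mathcal I}X_l$ satisfies
$$g_\Sigma(G_S)\ge\beta k_S-\ell\qquad\text{for all }S\subseteq\mathcal I. \tag{10}$$

The columns $h_l$ with $l\notin\mathcal I$ are independent. Hence $\Sigma$, $a_{\mathcal I\setminus S}$, and $\sum_{l\in S}a_lh_l^{\mathsf T}$ determine $(a_l,b_l)$ for all $l\notin\mathcal I$. Together with $A_{\mathcal I}$, they determine all responses and therefore $a$. The last of these three variables has entropy $\beta\dim\Lambda_S$, whereas $\mathsf H(a_S\mid a_{\mathcal I\setminus S})=\beta|S|$. Thus
$$\beta k_S\le\mathsf I(a_S;A_{\mathcal I},\Sigma\mid a_{\mathcal I\setminus S})\le\ell+\mathsf H(\Sigma\mid A_{\mathcal I},a_{\mathcal I\setminus S})-\bar{\mathsf H}(\Sigma).$$
The coset $\Sigma\bmod G_S$ involves only the sources outside $S$. So the conditional entropy on the right is at most $\dim G_S+\bar{\mathsf H}(\Sigma\bmod G_S)$. This proves (10).

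By (1) and $\epsilon<1$, we have $\delta^c<1/200$. Choose a power of two $\lambda$ with $\delta^{2c}\le\lambda<2\delta^{2c}$. Then $\lambda\le1/4$, $\delta\le1/4$, and $r\lambda^{-\gamma}\le\lambda n$.

If $\sum_ld_l\ge\beta\Phi$, the theorem follows from (4). Otherwise $\sum_ld_l\le\beta wn$ by Lemma 2. Apply Proposition 1 with $\Delta=w\beta/\sqrt\lambda$. At most $\sqrt\lambda\, n$ nodes have $d_l>\Delta$. At most $r+2r\lambda^{-\gamma}\le3\lambda n$ further nodes lie outside $\mathcal J$.

By Lemma 1, $z(S)=\dim(G_S+K)/K$ is a profile. For $S\subseteq\mathcal J$, (6) and (10) give
$$z(S)\ge g_\Sigma(G_S)-g_\Sigma(K)\ge\beta k_S-\ell-5\lambda r\Delta.$$
Apply Lemma 3 with the threshold $(1+5\lambda)\Delta$, which no node of $\mathcal J$ exceeds. The resulting $z'$ has $z'(l)\le d_l+5\lambda\Delta$ if $l\in\mathcal J$ or $d_l>\Delta$. The remaining nodes have $z'(l)\le\Delta+5\lambda\Delta$. Hence
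$$\|z'\|\le\sum_ld_l+8\lambda n\Delta=\sum_ld_l+8\sqrt\lambda\,w\beta n.$$
For every $S\subseteq\mathbb N_n$,
$$z'(S)\ge z(S\cap\mathcal J)\ge\beta k_S-\ell-\sqrt\lambda\,\beta n\,(5w\delta+4).$$
Lemma 2, (4), and (1) now yield
$$\beta\Phi\le(1+w/f)\mathsf D+\sqrt\lambda\,w\beta n\,(12+5w\delta)\le(1+w/f)\mathsf D+17\sqrt\lambda\,w^2\delta\,\beta n.$$
Since $n\le8\delta\Phi$ and $136\sqrt2<200$, the last term is at most $\epsilon\beta\Phi$. Rearranging completes the proof. ∎

## Appendix B: Proof of Theorem 3

*Achievability.* Add a small multiple of $z_0$ to a minimizer of (2), so that the constraint of every nonempty $S$ is strict. Approximate the result by some $z_{\mathcal U}/\beta$ and stack copies. We obtain $\mathcal U$ and $\beta$ with $\|z_{\mathcal U}\|/\beta$ arbitrarily close to $\Phi$ and
$$z_{\mathcal U}(S)\ge\beta k_S+n\qquad\text{for all }S\ne\emptyset.$$

Choose the $T_l$ independently and uniformly. Consider a nonzero code array whose nonzero columns are indexed by $S$. The vectors $T_lc_l$, $l\in S$, are independent and uniform. So (3) vanishes on all of $\mathcal U$ with probability $q^{-z_{\mathcal U}(S)}$. There are at most $q^{\beta k_S}$ such arrays. Since $(2^n-1)q^{-n}<1$, some fixed choice of the $T_l$ makes (3) determine the file.

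*Converse.* Apply Lemma 4. Given $a$, the response $A_l$ is equivalent to the values $\mathrm{Tr}(y^{\mathsf T}b_l)$ for $y$ in a subgroup $W_l\le\mathbb F^N$ of dimension $d_l$. (If coordinate $l$ of $\mathcal C$ is identically zero, take $W_l=0$.) Let $\mathcal U$ consist of the matrices with rows in $\mathcal C^\perp$ whose $l$-th column lies in $W_l$ for every $l$. These matrices are exactly the linear dependencies among those values. Therefore
$$\mathsf H(A_T\mid a)=\sum_{l\in T}d_l-\dim\{Y\in\mathcal U:Y\text{ is supported in }T\}.$$
For $T=\mathbb N_n\setminus S$, it follows that $\mathsf H(A_S\mid A_T,a)=\sum_{l\in S}d_l-z_{\mathcal U}(S)$. Since $A_T$ is independent of $a$ given $a_T$, recovery gives
$$\beta k_S=\mathsf H(a\mid a_T)=\mathsf I(a;A_S\mid A_T,a_T)\le\sum_{l\in S}\mathsf H(A_l)-\mathsf H(A_S\mid A_T,a)\le z_{\mathcal U}(S)+\ell.$$
Also $\|z_{\mathcal U}\|\le\sum_ld_l$. Lemma 2 and (4) give $\beta\Phi\le(1+w/f)\mathsf D$. ∎

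## Appendix C: Proof of Theorem 4

In this appendix, dimensions are over $\overline{\mathbb F}$. A *pencil* is a linear map $Y(x):U\to Z$ of finite-dimensional spaces that depends linearly on $x\in\overline{\mathbb F}^3$. Let $Y(\Lambda)U$ be the span of the images of $Y(x)$ for $x\in\Lambda$, and put $z_Y(\Lambda)=\dim Y(\Lambda)U$.

Since $q$ is prime, Lemma 1 identifies the profiles of check codes with those of pencils defined over $\mathbb F$, through $Y(x)v=vx^{\mathsf T}\bmod K$. A general pencil is defined over an extension of some finite degree $j$. Restricting scalars multiplies each $z_Y(\Lambda_S)$ by $j$. Hence $z_Y\in\mathcal Z$ for every pencil.

If $\Lambda$ is spanned by the first $i$ basis vectors, then $z_P(\Lambda)$ is the degree of $P$ in $x_1,\dots,x_i$. It follows that
$$z_P\le z_Y\qquad\text{for every nonzero minor }P\text{ of }Y. \tag{11}$$
Indeed, after constant row operations, at most $z_Y(\Lambda)$ rows of the corresponding submatrix involve these variables.

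**Lemma 8.** *Every elementary profile is the profile of a pencil.*

*Proof:* For $z_\Theta$, take $U=\overline{\mathbb F}$ and $Y(x)1=x\bmod\Theta$. Since $z_{PP'}=z_P+z_{P'}$, it remains to treat an irreducible $P$ of degree $e$. We use the classical construction of determinantal representations; see [20], [21].

Let $H$ be the hyperplane class on the normalization of the curve $P=0$, and let $g$ be its genus. Choose a line bundle $\mathcal L$ of degree $g-1$ with no nonzero sections. By Riemann–Roch, $h^0(\mathcal L(E))=\deg E$ for every effective divisor $E$. Put
$$Z=H^0(\mathcal L(H)),\qquad U=\{(s_1,s_2,s_3)\in Z^3:x_1s_1+x_2s_2+x_3s_3=0\},$$
and $Y(\alpha)(s_1,s_2,s_3)=\sum_i\alpha_is_i$. Then $\dim Z=e$. To examine a point, change coordinates so that it is $\alpha=(1,0,0)$.

If $\alpha$ is off the curve, then $x_2$ and $x_3$ have no common zero on it. The map $(s_2,s_3)\mapsto x_2s_2+x_3s_3$ then has kernel $H^0(\mathcal L)=0$. It is therefore a bijection onto the $2e$-dimensional space $H^0(\mathcal L(2H))$, and $Y(\alpha)$ is invertible.

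If $\alpha$ has multiplicity $m\ge1$, then the common zero divisor $E$ of $x_2$ and $x_3$ has degree $m$, and $s_1$ vanishes on $E$. The class $H-E$ is effective, so $\operatorname{rank}Y(\alpha)\le e-m$.

Thus $\det Y$ is a nonzero scalar multiple of $P$, and (11) gives $z_Y=z_P$ at points. On larger subspaces, $z_P=e\ge z_Y$ and (11) again gives equality. The only exception is a line $P=0$ evaluated on itself, where both profiles vanish. ∎

**Lemma 9.** *Let $Y$ be a pencil and $F_1\subset F_2\subset F_3=\overline{\mathbb F}^3$ a complete flag. There is a sum $z'$ of elementary profiles such that $z'\le z_Y$ at every projective point and $z'(F_i)\ge z_Y(F_i)$ for $i=1,2,3$.*

*Proof:* We use induction on $\dim U$. Choose a basis with $F_i=\langle e_1,\dots,e_i\rangle$. Let $Z_0=0$ and $Z_i=Y(F_i)U$, and assume $Z=Z_3$. The subspace
$$K_i=\{v\in U:Y(e_i)v\in Z_{i-1}\}$$
has codimension $\zeta_i=\dim Z_i/Z_{i-1}$. Let $\mathcal A=\{i:\zeta_i>0\}$. If $\mathcal A$ is empty, take $z'=0$. Otherwise use the first applicable case below.

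*Case 1: some $v\notin\bigcup_{i\in\mathcal A}K_i$ has $\dim Y(F_3)v\le|\mathcal A|$.* This always holds if $|\mathcal A|=3$. Let $W=Y(F_3)v$ and $\Theta=\{x:Y(x)v=0\}$. The vectors $Y(e_i)v\in Z_i\setminus Z_{i-1}$, $i\in\mathcal A$, form a basis of $W$, so $W\cap Z_i=Y(F_i)v$. The quotient pencil $Y':U/\langle v\rangle\to Z/W$ satisfies
$$z_{Y'}(\Lambda)=z_Y(\Lambda)-\dim\bigl(W\cap Y(\Lambda)U\bigr)\le z_Y(\Lambda)-z_\Theta(\Lambda),$$
with equality on the flag. Apply induction to $Y'$ and add $z_\Theta$.

*Case 2: $K_1\cap K_2\cap K_3\ne0$.* Restrict $Y$ to a complement of this intersection. Each $Y(e_i)$ still maps onto $Z_i/Z_{i-1}$, so the $Z_i$ are unchanged. Ranks do not increase, and induction applies.

*Case 3: $\mathcal A=\{i\}$.* Now $K_i=0$, so $Y(e_i)$ is invertible. The form $P=\det Y$ contains the monomial $x_i^{\zeta_i}$. By (11), $z'=z_P$ works.

*Case 4: $\mathcal A=\{i,j\}$ with $i<j$.* Now $K_i\cap K_j=0$. Let $U'=K_i\oplus K_j$ and $\rho=\dim U/U'$. Then $\dim K_j=\zeta_i-\rho$ and $\dim K_i=\zeta_j-\rho$. Since Case 1 fails, $\ker Y(x)\subseteq K_i\cup K_j$ for every $x\ne0$. Hence
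$$\operatorname{rank}Y(x)=\operatorname{rank}Y(x)|_{U'}+\rho. \tag{12}$$

Here $K_i=\ker Y(e_i)$ and $Z_{j-1}=Z_i$. Consider $x_iY(e_i)+x_jY(e_j)$. It maps $K_j$ into $Z_i$, and $Y(e_i)$ is injective on $K_j$. On $K_i$ it equals $x_jY(e_j)$, and $Y(e_j)$ is injective there modulo $Z_i$. This block-triangular form shows that some minor $P$ of $Y|_{U'}$ contains the monomial $x_i^{\zeta_i-\rho}x_j^{\zeta_j-\rho}$.

Take $z'=z_P+\rho z_0$. The inequality at points follows from (11) and (12). For $i\le m<j$, we have $z'(F_m)\ge\zeta_i-\rho+m\rho\ge\zeta_i$. For $m\ge j$, we have $z'(F_m)\ge\zeta_i+\zeta_j-2\rho+m\rho\ge\zeta_i+\zeta_j$. For $m<i$, $z_Y(F_m)=0$. ∎

We can now prove the theorem. Lemma 8 gives $\mathcal E\subseteq\mathcal Z$. The set $\mathcal E'=\{z'\in\mathcal E:\|z'\|\le\Phi\}$ is compact and convex. The spans of a chain of subsets of $\mathbb N_n$ lie in a flag. Apply Lemma 9 to profiles approximating a minimizer of (2), and pass to a limit. This shows that for every chain, some $z'\in\mathcal E'$ has $z'(S)\ge k_S$ on that chain.

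Suppose that no member of $\mathcal E'$ is feasible in (2). By separation, there are $\mu_S\ge0$ with $\sum_S\mu_S(z'(S)-k_S)<0$ for all $z'\in\mathcal E'$. Put $\theta_l=\sum_{S\ni l}\mu_S$. The function $\psi(S)=z'(S)-k_S$ is submodular, so its Lovász extension is convex and positively homogeneous [22]. Hence
$$\int_0^\infty\psi(\{l:\theta_l>\tau\})\,d\tau\le\sum_S\mu_S\psi(S)<0 .$$
The level sets of $\theta$ form a single chain on which every $z'\in\mathcal E'$ violates a constraint. This is a contradiction. ∎

## Appendix D: Proofs of Corollary 2, Theorem 5, and Corollary 3

By Theorem 4, a linear inequality that holds for all elementary profiles holds for some minimizer of (2).

*Proof of Corollary 2:* Let $h_1$ lie in a largest class. On subsets of $\mathbb N_n$, an elementary profile is either $z_0$, or it has a value $e$ on $\mathbb N_n$ and the value $e-m_i$ on class $i$, where $m_i\ge0$ and $\sum_im_i\le e$. For $z_P$, this follows by dividing out the equation of the line $\Lambda_{\mathbb N_n}$ and applying Bézout's theorem.

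If $n_1\le n/2$, both types satisfy $\|z\|\ge\frac n2z(\mathbb N_n)$, so $\Phi\ge n(n-2)/2$. The feasible profile $(n/2-1)z_0$ attains this value.

If $n_1>n/2$, both types satisfy
$$\|z\|\ge(n-2n_2)z(1)+n_2z(\mathbb N_n).$$
For $z_0$ this is an equality. For the second type, the left side exceeds the right by at least $m_1(n-n_1-n_2)\ge0$. Substituting $z(1)\ge n_1-1$ and $z(\mathbb N_n)\ge n-2$ gives the stated value as a lower bound. It is attained by the feasible profile $(n-n_1-1)z_0+(2n_1-n)z_\Theta$, where $\Theta$ is spanned by a column of the second class. ∎

*Proof of Theorem 5:* For a nonconstant form with $P(\pi_0)\ne0$, put
$$z=\Bigl(\frac{st}2-1\Bigr)z_0+\frac{st}{2\deg P}\,z_P .$$
It suffices to check feasibility on the subspaces spanned by columns:

| Subspace | Lower bound on $z$ | Largest $k_S$ |
|---|---|---|
| $\pi_0$ | $st-1$ | $st-1$ |
| $\pi_i$, $i\ge1$ | $st/2-1$ | $t-1$ |
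| line $\pi_0\pi_i$ | $3st/2-2$ | $st+t-2$ |
| line $\pi_i\pi_j$, $i,j\ge1$ | $st-2$ | $2t-2$ |
| whole space | $2st-3$ | $2st-3$ |

The cost is $\|z\|=n(st-1)-\frac{st^2}{2}\sum_{i\ge1}\operatorname{ord}_{\pi_i}P/\deg P$. Optimizing over $P$ proves the upper bound.

For the lower bound, note that $2\le\sigma\le2s/3$. Indeed, the best ratio of a line is $2$. An irreducible curve of degree $e\ge2$ has multiplicities $m_i+m_j\le e$ for $i\ne j$, and so has ratio at most $s/2$. We claim that every elementary profile satisfies
$$\|z\|\ge\Bigl(n-\frac{3t\sigma}2\Bigr)z(\pi_0)+\frac{t\sigma}2\,z(\mathbb N_n). \tag{13}$$

- For $z_0$, both sides equal $n$.
- For $\Theta=\pi_0$, (13) reads $st\ge t\sigma$.
- For any other point $\Theta$, the left side is at least $n-t$ and the right side is $n-t\sigma/2$.
- For $z_P$, with degree $e$ and multiplicity $m_0$ at $\pi_0$, the left side is at least $(n-t\sigma)e-stm_0$. The right side is $(n-t\sigma)e-(n-3t\sigma/2)m_0$, and $n-3t\sigma/2\ge st$.

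Substituting $z(\pi_0)\ge st-1$ and $z(\mathbb N_n)\ge2st-3$ in (13) gives $\Phi\ge n(st-1)-st^2\sigma/2$, which is the stated bound. The limit follows from Corollary 1. ∎

*Proof of Corollary 3:* Configurations with no three points collinear form an irreducible open subscheme of $(\mathbb P^2_{\mathbb Z})^{s+1}$. Its generic point has algebraically independent coordinates in characteristic zero, and there $\sigma\le\sqrt s$ by [17].

On the blow-up at $\pi_1,\dots,\pi_s$, with line class $L$ and exceptional divisors $E_i$, the class $\sigma'L-\sum_iE_i$ is thus nef for $\sigma'=\sqrt s$. It is ample for large $\sigma'$, and hence for every rational $\sigma'>\sqrt s$. Ampleness is open in proper families [23, Thm. 4.7.1]. So $\sigma\le\sigma'$ on a nonempty open set.

Whenever $\binom{e+2}2>s\binom{m+1}2$, linear algebra gives a nonzero form of degree $e$ with multiplicity at least $m$ at the generic $\pi_1,\dots,\pi_s$. The ratio $sm/e$ can be taken arbitrarily close to $\sqrt s$. The coefficients can be chosen not to involve $\pi_0$, so the form does not vanish there. These properties persist on a nonempty open set.

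On the intersection of the two open sets, $\sigma_0$ and $\sigma$ are as close to $\sqrt s$ as we wish. A rational point of this intersection reduces into it modulo all but finitely many primes. Theorem 5 and Corollary 1 complete the proof. ∎
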